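# TUNING BY PERPLEXITY FORCES MODEL COLLAPSE: AN ENTROPY LAW FOR RECURSIVE TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Accumulating synthetic data alongside real data is reported to prevent model collapse, even at a fixed training budget $T$. The guarantees omit a routine step: tuning each model to minimize held-out perplexity. We prove that this step alone forces collapse when the held-out data come from the same pool as the training data. The result covers every learner that can memorize a single repeated text. If its temperature is tuned at each token position, the pool almost surely loses all distinction between common and rare continuations, and almost all later models predict real text no better than uniform guessing. The cause is an entropy law: a tuned model writes its generalization error into the corpus, and these contributions never cancel. We then determine the speed. On a Zipf corpus, the memorizer whose error is known to stay $O(T^{-c})$ forever acquires a half-life of $\Theta(T^{c})$ generations once its smoothing weight is tuned. It collapses sooner than the untuned memorizer does when all real data are discarded. For efficient learners with $d$ parameters, the pool's perplexity grows as $n^{(d-1)/T}$ over $n$ generations, unless a token nearly vanishes first. The minimax error over all tuned learners has order $(\log\log n)/T$ at long horizons, against $O(1/T)$ without tuning.

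## 1 INTRODUCTION

Can a generative model be retrained indefinitely on a corpus that its predecessors helped to write? Shumailov et al. (2024) found that quality decays when synthetic data replaces real data. Gerstgrasser et al. (2024) and Dey & Donoho (2024) bounded the damage when data accumulates. Anonymous (2026) extended the bound to a fixed training budget, for an unbiased memorizer on a Zipf corpus. The same paper showed that held-out perplexity can misjudge a change of sampling temperature.

Those last two findings leave a question between them. An unbiased memorizer gives probability zero to everything it has not seen, so its held-out perplexity is infinite. Anyone who saw that number would smooth the model. Perplexity is used to choose models as well as to report on them. What happens if its verdict is acted on in every generation?

We show that the protection of accumulation is lost. At the temperature that minimizes held-out loss, a model's entropy equals that loss. The loss is the entropy of the pool plus the model's generalization error. The model therefore returns its error to the pool as extra entropy, which the next model treats as a property of the data. The errors of an unbiased generator have random signs, and their effect sums like $\sum 1/n^2$. The errors of a tuned generator all push entropy upward, and their effect sums like $\sum 1/n$.

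There are four main results.

**Collapse for arbitrary learners.** A tuned loop converges almost surely to a distribution that is uniform on its support after every context. Nothing is assumed about the architecture, the optimizer or the source (Theorem 1).

**A polynomial half-life.** In the model of Anonymous (2026), tuning one scalar turns a loop that never collapses into one that is half fabricated after $\Theta(T^c)$ generations. We find the whole limiting trajectory (Theorem 2).

**A universal rate.** Every efficient learner raises the entropy of the pool at the same rate, whatever its second-order bias (Theorem 3).

**The best possible rate.** Matching bounds show how long any tuned learner can postpone collapse (Theorem 4).

## 2 RELATED WORK

**Bounded versus unbounded collapse.** Kazdan et al. (2025) introduced the fixed-budget accumulate-subsample workflow. Dey & Donoho (2024) left open whether it converges or slowly diverges, and Anonymous (2026) proved bounded error for the unbiased memorizer. For tuned learners we obtain the opposite answer. Barzilai & Shamir (2025) prove consistency of maximum likelihood trained on the whole pool, and construct special families for which it collapses. Turgeman & Tirer (2026) characterize how much fresh real data iterative Gaussian estimation needs. Our loop receives no fresh real data, and Theorem 1 requires no special family.

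**Temperature and repeated regularization.** The closest conclusion is due to Marchi et al. (2024). They show that a fixed temperature $\tau\neq1$ drives a learner that tracks the whole pool toward a uniform or a concentrated law. Dohmatob et al. (2024) study the tail narrowing caused by a fixed temperature. Repeated self-distillation amplifies regularization (Mobahi et al., 2020), and iterated Bayesian learning converges to the prior (Griffiths & Kalish, 2007). These results start from a specified bias. Here the learner is arbitrary, and the temperature is chosen in each generation to correct it.

**Calibration.** Temperature scaling was popularized by Guo et al. (2017). Lemma 1, which equates entropy and loss at the optimum, is known (Braverman et al., 2020; Mattei & Loureiro, 2026). Zucchet & Linderman (2026) study how the training divergence controls a distilled student's entropy, and Sumit et al. (2026) measure temperature drift under self-training. Kalai & Vempala (2024), building on Good (1953), show that a calibrated model hallucinates at roughly the missing-mass rate. Theorem 2 shows how that one-generation effect compounds.

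**Techniques.** The proof of Theorem 1 adapts the Lyapunov argument of stochastic approximation (Benaïm, 1999). Theorem 4 uses a two-point argument in the manner of Brown & Low (1996) and the classical device of rounding an estimator to a grid.

## 3 SETTING AND THEORY

**Setting.** A *text* is a prompt followed by $L$ tokens from a vocabulary of size $V$. Prompts come from a finite set and have a fixed, positive law $\pi$. A *context* is a prompt followed by fewer than $L$ tokens. A model assigns a next-token law to every context, and together with $\pi$ it defines a law on texts.

Fix a budget $T\ge2$ and an influx rate $k>0$ with $kT$ an integer. The pool starts with $T$ independent texts from the real law $p$. Generation $n$ adds $kT$ independent texts from its model $q_n$, and nothing is discarded. Put
$$w_n=1+nk,\qquad \gamma_n=\frac{k}{w_{n+1}}\le\frac1{n+1},\qquad t_n=\sum_{j<n}\gamma_j=\log n+O_k(1).$$
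The pool has empirical law $f_n$. The mixture that generated it is
$$\mu_0=p,\qquad \mu_{n+1}=(1-\gamma_n)\mu_n+\gamma_nq_n. \tag{1}$$

The training set $S_n$ consists of $T$ independent draws and has empirical law $\hat f_n$. The draws come from $f_n$ in the *finite pool* version and from $\mu_n$ in the *population pool* version. We write $\mathcal F_n$ for the history before $S_n$ is drawn.

Entropy $H$, log loss $\mathcal L(\mu,q)$ and $\mathrm{KL}$ are conditional on the prompt. The uniform model is $U$. Unmarked norms are Euclidean.

**Tuning.** The learner outputs real logits $\ell(x,y)$. At inverse temperature $s=1/\tau\in[0,\infty]$, the model is $q^s(y\mid x)\propto e^{s\ell(x,y)}$, with $s=\infty$ defined as the limit. It is *tuned* on a validation law $\nu$ if $s$ minimizes its log loss under $\nu$.

### 3.1 THE ENTROPY LAW

Let $\nu$ be a law on context-token pairs. Call $q$ *cautious* for $\nu$ if its entropy is at least its loss:
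$$\sum_x\nu(x)H\big(q(\cdot\mid x)\big)\ \ge\ -\sum_{x,y}\nu(x,y)\log q(y\mid x). \tag{2}$$

**Lemma 1 (tuning implies caution).** *A tuned model satisfies (2) with equality. At any higher temperature it remains cautious.*

**Lemma 2 (entropy law).** *Let $L=1$, and let $(q_n)$ be any models with finite losses on $(\mu_n)$. Define the generalization error $g_n=\mathrm{KL}(\mu_n\|q_n)$ and the overconfidence $o_n=\mathcal L(\mu_n,q_n)-H(q_n)$. Then*
$$H(\mu_{n+1})\ \ge\ H(\mu_n)+\gamma_n(g_n-o_n). \tag{3}$$

Indeed, $H(q_n)=H(\mu_n)+g_n-o_n$, and entropy is concave. Longer responses are covered by treating the whole response as one token.

If every model is cautious for $\mu_j$ and $\mathbb Eg_j\ge g$ for $j<n$, then
$$\mathbb EH(\mu_n)\ge H(p)+g\,t_n.$$
The perplexity of the pool thus grows like $n^g$ or faster for as long as the error persists, in any dimension.

Conversely, $H\le\log V$. A loop whose error stays above $g$ must therefore have $\gamma$-weighted average overconfidence at least $g-(\log V)/t_n$. Positive overconfidence means that a higher temperature would lower held-out perplexity. Such a loop looks too cold on average, even when it preserves the source.

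### 3.2 COLLAPSE OF EVERY TUNED LEARNER

Call a law *flat* if, after every context of positive probability, the next token is uniform on some subset of the vocabulary. We make three assumptions.

- **(A1) Validation follows the pool.** The validation laws satisfy $\nu_n-\mu_n\to0$ almost surely. This holds for $\mu_n$, for $f_n$, and for the part of the pool not used in training.
- **(A2) Caution.** For all large $n$, the model $q_n$ is cautious for $\nu_n$ at each of the $L$ positions.
- **(A3) Memorization.** There is $\delta>0$ with the following property. Given $\mathcal F_n$, and given that $S_n$ consists of $T$ copies of one text $z$, with probability at least $\delta$ each token of $z$ is a most likely continuation of its context under $q_n$.

Lemma 1 gives (A2) if each position uses its tuned temperature or any higher one. Temperature preserves a most likely token, so (A3) can be checked before tuning. The learner may be randomized, pretrained, warm-started, or different in every generation.

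**Theorem 1** (Collapse under tuning). *Assume (A1)–(A3), with either version of the pool and any $T$, $k$ and $p$. Almost surely, $\mu_n$ and $f_n$ converge to a flat law $\mu_\infty$, and*
$$\frac1n\sum_{j<n}\|q_j-\mu_\infty\|_1\to0.$$
*If $p$ has full support, then for every $\eta>0$ the generations whose per-token perplexity on $p$ is below $V-\eta$ have density zero.*

The theorem can also be applied with the whole response as one token. Assumption (A2) then says that the entropy of generated text is at least the held-out loss, whatever the decoder. Braverman et al. (2020) and Cao et al. (2025) observe this inequality for base language models on human text at temperature one.

**Tuning is the cause.** Take one prompt, $L=1$ and the population pool. Let the learner output $(1-\alpha_n)\hat f_n+\alpha_nU$ with $\alpha_n=1/(T(n+1))$. At temperature one,
$$\mu_n-p=\sum_{j<n}\gamma_j(\hat f_j-\mu_j)+\sum_{j<n}\gamma_j\alpha_j(U-\hat f_j).$$
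The first sum is a martingale with second moment at most $\pi^2/(6T)$. The second has norm $O(1/T)$. Hence
$$\sup_n\mathbb E\|q_n-p\|^2=O(1/T). \tag{4}$$
Now tune the same learner. Tuning never increases the validation loss of the model it is applied to, yet by Theorem 1 the loop collapses almost surely.

## 4 THE TUNED MEMORIZER ON A ZIPF CORPUS

Theorem 1 gives no time scale. We first compute one in the model of Anonymous (2026): a finite pool, one prompt, $L=1$, and items with $p_i\propto i^{-\beta}$ for $i\ge1$, where $\beta>1$. Put $c=1-1/\beta$.

Give the memorizer a smoothing weight $\alpha$. With probability $1-\alpha$ it emits a draw from $\hat f_n$. Otherwise it emits a *fabricated* item, one that has never occurred and lies outside the support of $p$. This is the large-vocabulary limit of spreading mass $\alpha$ evenly over unseen items. Items in the support of $p$ are *genuine*.

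Let $W_n$ be the fraction of the pool made up of items absent from $S_n$. The loss on the pool depends on $\alpha$ only through
$$-(1-W_n)\log(1-\alpha)-W_n\log\alpha,$$
so tuning sets $\alpha=W_n$.

When $W_n>0$, this is also the large-vocabulary limit of temperature tuning. Start from any fixed weight in $(0,1)$ and put $s=1-r/\log V$. As $V\to\infty$, tempering multiplies the odds of an unseen item by $e^r$ and leaves the proportions among seen items unchanged.

**Theorem 2** (Half-life of the tuned memorizer). *Let every generation use $\alpha=W_n$. Let $R_n$ be the fraction of the pool made up of genuine items, and let $n^*$ be the first $n$ with $R_n\le1/2$. As $T\to\infty$ with $\beta$ and $k$ fixed:*

***(a)*** *both $n^*/T^c$ and its reciprocal are bounded in probability;*

***(b)*** *in probability,*
$$\sup_{n\ge0}\left|R_n-\frac1{1+n/n^*}\right|\to0;$$

***(c)*** *for every deterministic $n=n(T)$, the model $q_n$ emits a genuine item with probability $(1+n/n^*)^{-2}+o_P(1)$.*

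**Why the time is polynomial.** Fabricated items are counted twice. The memorizer reproduces those in its training set. The tuner finds other fabricated items in the validation data and reserves about as much mass again for new ones. A small fabricated share $u$ in the pool thus becomes about $2u$ in the output. By (1), $u$ then grows in proportion to $n$, starting from a missing mass of order $T^{-c}$.

**Relation to the bounded-error theorem.** With $\alpha=0$ this is exactly the process whose missing mass Anonymous (2026) bounds by $O(T^{-c})$ forever, and then $R_n\equiv1$. Now consider the untuned memorizer under *replace*, where each generation sees only its predecessor's output. Each frequency is a martingale whose variance grows by at most $p_i/T$ per generation. The model therefore stays within $o_P(1)$ of $p$ in total variation for $n=o(T)$. Since $c<1$, tuning destroys the distribution sooner than discarding all real data does.

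## 5 RATES UNDER TEMPERATURE TUNING

In this section $L=1$, the pool is the population pool, and temperatures are tuned exactly on $\nu_n=\mu_n$.

### 5.1 TUNING BY FREQUENCY BAND

Anonymous (2026) recommends reading held-out loss by frequency band. The entropy law survives band-by-band tuning, because it then holds in each band.

**Proposition 1** (Power-law loss of a rare band). *Suppose the learner is uniform on prompts absent from its training set. Let $b$ be a set of prompts with $T\pi(x)\le m<T$, tuned with its own temperature. Write $H_b$ for entropy conditional on the prompt lying in $b$. Then*
$$\mathbb E\big[\log V-H_b(q_n)\big]\le e^{-rt_n}\log V=O(n^{-r}),\qquad r=(1-m/T)^T.$$

For large $T$ the exponent is about $e^{-m}$. It does not depend on the number of prompts or on the vocabulary.

### 5.2 EFFICIENT LEARNERS

Let $d$ be the number of prompts times $V-1$, and assume $d\ge2$. The Fisher inner product at a full-support law $\mu$ is
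$$\langle a,b\rangle_\mu=\sum_{x,y}\pi(x)\frac{a(x,y)\,b(x,y)}{\mu(y\mid x)},$$
defined on the $d$-dimensional space of arrays whose rows sum to zero.

For each $T$, let the learner map a training set and a fresh seed to a full-support model $\tilde q$, with logits $\log\tilde q$. Call it *efficient* if the following holds whenever it is trained on laws $\mu^{(T)}$ converging to a full-support $\mu$. The error $\sqrt T(\tilde q-\mu^{(T)})$ converges, in law and in second moment, to the standard Gaussian for $\langle\cdot,\cdot\rangle_\mu$. Add-constant smoothing is an example.

**Theorem 3** (Universal rate). *Let the learner be efficient, and fix $0<\delta<\min_{x,y}p(y\mid x)$. Let $\sigma$ be the first $n$ at which some $\mu_n(y\mid x)<\delta$. As $T\to\infty$, in probability,*
$$\sup_{n<\sigma}\left|H(\mu_n)-\min\Big\{\log V,\ H(p)+\frac{d-1}{T}\,t_n\Big\}\right|\to0.$$

Until some token nearly vanishes, the perplexity of the pool is therefore $(1+o_P(1))\min\{V,\ e^{H(p)}n^{(d-1)/T}\}$. Dey & Donoho (2024) found the universal factor $\pi^2/6$ for untuned learners trained on the whole pool. Theorem 3 is a counterpart for tuned learners at a fixed budget.

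### 5.3 THE BEST POSSIBLE LEARNER

A learner might give up efficiency in order to last longer. Take one prompt and $V\ge3$. Let $\mathcal P$ be a closed ball of positive radius in the simplex, contained in
$$O=\{q:\ q\text{ has full support and } q(1)>q(2)\}.$$

A *scheme* maps $S_j$ and a fresh seed to logits, which are then tuned. It may depend on $j$, $T$, $\mathcal P$ and the horizon $n$, and it need not satisfy (A3). Define
$$\mathcal R(n,T)=\inf_{\text{schemes}}\ \sup_{p\in\mathcal P}\ \max_{j\le n}\ \mathbb E\|q_j-p\|^2 .$$

**Theorem 4** (Minimax error under tuning). *For all sufficiently large $T$ and all $n$ with $t_n\ge T$,*
$$\mathcal R(n,T)\asymp\min\Big\{1,\ \frac{\log t_n}{T}\Big\},$$
*with constants depending only on $\mathcal P$ and $k$.*

Here $\log t_n\sim\log\log n$. Without tuning, (4) gives $O(1/T)$ at every horizon. No tuned scheme recovers that guarantee, although rounding postpones the failure for a very long time.

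## 6 LIMITATIONS AND CONCLUSION

**The validation data are contaminated.** Every collapse result concerns validation on the pool, as happens when synthetic text cannot be identified. We make no claim about tuning on a protected set of real data, or about loops that keep receiving real data.

**Shared temperatures.** For $L>1$, a single token-level temperature shared by all positions need not satisfy (A2). That case is covered only when the resulting model is cautious, either by position or on whole responses.

**Time scales.** Theorem 1 is asymptotic, and Theorem 4 shows that a learner designed for the purpose can last for a doubly exponential number of generations. The polynomial time scales are those of Theorem 2, of Proposition 1, and of Lemma 2 while generalization error stays bounded below. We report no experiments.

**Conclusion.** The temperature that makes a model the best predictor of its pool also makes it add entropy to that pool, by an amount set by its generalization error. Accumulation dilutes each addition by a factor of about $1/n$, which is too little to keep the total bounded. A safe generator for recursive training therefore cannot be selected by minimizing perplexity on the pool it feeds.

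## A PROOFS

Throughout, $C$ and $\kappa$ are positive constants that may change from line to line. They do not depend on $T$ or on the generation.

### A.1 Proof of Lemma 1

The validation loss is
$$\Lambda(s)=-s\,\mathbb E_\nu\ell+\mathbb E_\nu\log\sum_ye^{s\ell(x,y)}.$$
It is convex, and differentiation shows that $s\Lambda'(s)$ is the right side of (2) minus the left side. This is nonpositive below a minimizer. It is zero at $s=0$ and at any interior minimizer.

If the minimizer is $s=\infty$, the loss there is finite. Hence $\nu(\cdot\mid x)$ is supported on the set $A_x$ of maximal logits, and both sides of (2) equal $\mathbb E_\nu\log|A_x|$. □

### A.2 Proof of Theorem 1

The strong law for bounded martingale differences gives $f_n-\mu_n\to0$ almost surely.

Call a bounded sequence $e_n\ge0$ *negligible* if $\frac1n\sum_{i<n}e_i\to0$. Since $n\gamma_n\to1$, this is equivalent to $\sum_{n\le i<2n}\gamma_ie_i\to0$. Negligibility is preserved by sums, and by bounded functions that tend to zero at zero.

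Write $\mu^j$ for the marginal on the prompt and the first $j$ tokens. Let $H_j(\mu)$ be the entropy of token $j$ given its context. This is a concave, uniformly continuous function of $\mu^j$.

We prove by induction on $j$ that, almost surely, $\mu_n^j$ converges to a flat law and $\|q_n^j-\mu_n^j\|_1$ is negligible. For $j=0$ both marginals equal $\pi$. Assume the claim for $j-1$, and put
$$h_n=H_j(\mu_n),\qquad a_n=\tfrac12\|q_n^j-\mu_n^j\|_1^2.$$

**Step 1: error produces entropy.** Let $\bar q_n$ draw a context from $\nu_n^{j-1}$ and then a token from $q_n$. By (A2) and Pinsker's inequality, for large $n$,
$$H_j(\bar q_n)\ge H_j(\nu_n)+\tfrac12\|\bar q_n-\nu_n^j\|_1^2.$$
The distance $\|\bar q_n-q_n^j\|_1=\|\nu_n^{j-1}-q_n^{j-1}\|_1$ is negligible, by (A1) and the induction hypothesis. Uniform continuity therefore gives $H_j(q_n)\ge h_n+a_n-e_n$ with $e_n$ negligible. By concavity and (1),
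$$h_{n+1}\ge h_n+\gamma_n(a_n-e_n).$$

**Step 2: a pool that is not flat produces error.** For a text $z$ whose $j$th token $y$ has context $x$, put
$$d_z(\mu)=\max_{y'}\mu^j(x,y')-\mu^j(x,y),\qquad \phi(\mu)=\sum_z\mu(z)^Td_z(\mu)^2.$$
The function $\phi$ is continuous, and it vanishes exactly when $\mu$ is flat at position $j$.

Given $\mathcal F_n$, the training set consists of $T$ copies of $z$ with probability $\mu_n(z)^T+o(1)$. On the event in (A3) we have $q_n^j(x,y)\ge q_n^j(x,y')$ for all $y'$. This forces $\|q_n^j-\mu_n^j\|_1\ge d_z(\mu_n)$. Summing over $z$,
$$\mathbb E[a_n\mid\mathcal F_n]\ge\tfrac\delta2\phi(\mu_n)-o(1).$$

The martingale $\sum_i\gamma_i(a_i-\mathbb E[a_i\mid\mathcal F_i])$ converges almost surely, since $\sum\gamma_i^2<\infty$. Thus, uniformly over $n\le m\le2n$,
$$h_m-h_n\ \ge\sum_{n\le i<m}\gamma_ia_i-o(1)\ \ge\ \frac\delta2\sum_{n\le i<m}\gamma_i\phi(\mu_i)-o(1). \tag{5}$$

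**Step 3: the entropy converges.** Let $\Omega$ be the set of limit points of $(\mu_n)$. All its members have the same $(j-1)$-marginal. The members with $\phi=0$ therefore have only finitely many $j$-marginals, and $H_j$ takes finitely many values on them.

Suppose $\liminf h_n<\limsup h_n$. Choose an interval $[a,b]$ with $a<b$ that lies strictly between these limits and avoids those finitely many values. By compactness there is $\eta>0$ such that $\phi(\mu_n)\ge\eta$ for all large $n$ with $h_n\in[a,b]$.

Since $h_{n+1}-h_n\to0$, there are arbitrarily late stretches $n\le i\le m$ on which $h_i\in[a,b]$, with $h_n=b-o(1)$ and $h_m=a+o(1)$. Cut such a stretch at $2n,4n,\dots$. By (5), each complete piece raises $h$ by at least $\frac12\delta\eta\log2-o(1)>0$. The last piece lowers it by at most $o(1)$. This is a contradiction, so $h_n$ converges.

**Step 4: the pool converges.** Take $m=2n$ in (5). It follows that $a_n$ is negligible and that $\sum_{n\le i<2n}\gamma_i\phi(\mu_i)\to0$.

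For $n\le i\le(1+\theta)n$ we have $\|\mu_i-\mu_n\|_1\le2\theta$. Uniform continuity of $\phi$ therefore gives $\phi(\mu_n)\to0$. Hence $\mu_n^j$ has finitely many limit points, all of them flat. Its steps tend to zero, so it converges. This completes the induction.

Finally, let $p$ have full support. A flat law is either uniform or misses some text. So $\mathcal L(p,\mu_\infty)$ equals $L\log V$ or $\infty$. The map $\mathcal L(p,\cdot)$ is lower semicontinuous, and $\|q_n-\mu_\infty\|_1$ is negligible. The perplexity statement follows. □

### A.3 Proof of Theorem 2

Let $A=\{i:p_i>1/T\}$, $K=|A|$ and $\varepsilon=K/T$. The Zipf law gives
$$K\asymp T^{1/\beta},\qquad \varepsilon\asymp T^{-c},\qquad M:=p(A^c)\asymp\varepsilon.$$
Count fabricated items as members of $A^c$, and put
$$u_n=f_n(A^c),\qquad Q_n=T\sum_{i\notin A}f_n(i)^2.$$
Write $\mathbb E_n$ for expectation given $\mathcal F_n$.

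**Step 1: one generation.** Since $q_n(A^c)=\hat f_n(A^c)+W_n\hat f_n(A)$,
$$u_{n+1}=u_n+\gamma_n(b_n+\xi_n),\qquad \mathbb E_n\xi_n=0,$$
where $b_n=\mathbb E_n[W_n\hat f_n(A)]$. By symmetry, $b_n$ is the probability that the first training draw lies in $A$ and that an extra independent draw is absent from $S_n$. Thus
$$b_n=\sum_if_n(i)\big(1-f_n(i)\big)^{T-1}\big(1-u_n-f_n(i)\mathbf 1_{i\in A}\big).$$

Since $x(1-x)^{T-1}\le1/T$, the terms with $i\in A$ sum to a number in $[0,\varepsilon]$. Apply Jensen's and Bernoulli's inequalities to the remaining terms. This gives $0\le b_n\le u_n+\varepsilon$ and
$$b_n\ge u_n(1-u_n)\Big(1-\frac{Q_n}{Tu_n}\Big)^{T-1},\qquad |b_n-u_n(1-u_n)|\le\varepsilon+Q_n, \tag{6}$$
the first bound when $u_n>0$. In the same way, $\mathbb E_nW_n\le u_n+\varepsilon$ and $\mathbb E_n|W_n-u_n|\le\varepsilon+Q_n$.

The events that distinct items are absent from $S_n$ are pairwise negatively correlated. Hence
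$$\mathrm{Var}_nW_n\le\sum_if_n(i)^2(1-f_n(i))^T\le(u_n+\varepsilon)/T.$$
Also $\mathrm{Var}_n\hat f_n(A)\le u_n/T$, and sampling the new batch adds variance at most $\mathbb E_nq_n(A^c)/(kT)$. For variables in $[0,1]$ we have $\mathrm{Var}(XY)\le2\mathrm{Var}X+2\mathrm{Var}Y$. Together these give
$$\mathbb E_n\xi_n^2\le C(u_n+\varepsilon)/T.$$

For an item already in the pool, $f_{n+1}(i)$ is stochastically dominated by its value under $\alpha=0$. That value has mean $f_n(i)$ and variance at most $\gamma_n^2(1+1/k)f_n(i)/T$. Newly fabricated items contribute $\gamma_n^2\mathbb E_nW_n/k$ to $\mathbb E_nQ_{n+1}$. Therefore
$$\mathbb E_nQ_{n+1}\le Q_n+C\gamma_n^2(u_n+\varepsilon). \tag{7}$$

Initially $\mathbb Eu_0=M$, $\mathrm{Var}\,u_0\le M/T$ and $\mathbb EQ_0\le2M$. Iterating with $1+\gamma_n=w_{n+2}/w_{n+1}$ gives
$$\mathbb Eu_n\le C\varepsilon w_{n+1},\qquad \mathbb EQ_n\le C\varepsilon\log(n+2),\qquad \mathbb E|\xi_n|\le C\varepsilon\sqrt{(n+1)/K}. \tag{8}$$

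**Step 2: growth starts.** Fix $m\ge2$ and let $T\to\infty$. The process
$$\tilde u_n=M+\sum_{j<n}\gamma_jb_j$$
is predictable and nondecreasing. By (8), $\mathbb E\max_{n\le m}|u_n-\tilde u_n|=o(\varepsilon)$.

Put $Y_n=Q_n/\tilde u_n$. By (7),
$$\mathbb E_nY_{n+1}\le Y_n+C\gamma_n^2\,\frac{u_n+\varepsilon}{\tilde u_n}.$$
The last ratio has expectation at most $C+o(1)$, and $\mathbb EY_0\le2$. Optional stopping gives
$$\Pr\Big(\max_{n\le m}Y_n>y\Big)\le C/y+o(1),$$
with $C$ independent of $m$.

With probability tending to one, $\tilde u_n/2\le u_n\le1/2$ for all $n\le m$. If also $\max_{n\le m} Y_n\le y$, then for large $T$, (6) gives $b_n\ge a\tilde u_n$ with $a=e^{-3y}/4$. In that case
$$\tilde u_m\ge M\prod_{j<m}(1+a\gamma_j)\ge M(w_{m+1}/w_1)^a.$$

Put $\lambda=u_m/w_{m+1}$, and bound it above by Markov's inequality and (8). We have shown that for every $\eta>0$ there is $a>0$ such that, for each fixed $m$ and all large $T$,
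$$\kappa\,\varepsilon\, m^{a-1}\le\lambda\le C\varepsilon/\eta\qquad\text{with probability at least }1-\eta. \tag{9}$$

**Step 3: comparison with the logistic curve.** Let $v_n=\lambda w_{n+1}/(1+\lambda w_{n+1})$. Direct computation gives
$$\big|v_{n+1}-v_n-\gamma_nv_n(1-v_n)\big|\le\frac{k^2\lambda^2}{(1+\lambda w_{n+1})^3}\le k^2\lambda^{3/2}w_{n+1}^{-1/2}.$$
Also $|u_m-v_m|\le u_m^2$.

On $[0,1]$, the map $x\mapsto x+\gamma_nx(1-x)$ has Lipschitz constant $w_{n+2}/w_{n+1}$. Using (6) and summing the one-step errors,
$$\sup_{n\ge m}\frac{|u_n-v_n|}{w_{n+1}}\le\lambda^2w_{m+1}+C\lambda^{3/2}+Z,\qquad Z=\sum_{n\ge m}\frac{\gamma_n(\varepsilon+Q_n+|\xi_n|)}{w_{n+2}}.$$
By (8), $\mathbb EZ\le C\varepsilon\big((\log m)/m+K^{-1/2}\big)$.

Fix a small $\theta>0$. Choose $m$ so that $(\log m)/m^a$ is sufficiently small in terms of $\theta$ and $\eta$. By Markov's inequality, for all large $T$ and with probability at least $1-2\eta$, the bounds (9) hold and
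$$|u_n-v_n|\le\theta^2\lambda w_{n+1}\qquad\text{for all }n\ge m.$$

**Step 4: all generations.** Let $N$ be the first $n\ge m$ with $\lambda w_{n+1}\ge1/\theta$. This is a stopping time. On the event above, $|u_n-v_n|\le2\theta$ for $m\le n\le N$, and $1-u_N\le3\theta$. For $n<m$, both $u_n$ and $v_n$ are $o_P(1)$.

Since $b_n\ge0$, the process $1-u_n$ is a nonnegative supermartingale. Given $1-u_N\le3\theta$, it stays below $\sqrt\theta$ after time $N$ except with probability $3\sqrt\theta$. Meanwhile $1-v_n\le\theta$ for $n\ge N$.

The total frequency of genuine items outside $A$ is a nonnegative supermartingale with initial mean $M\to0$. Hence $\sup_n|R_n-(1-u_n)|=o_P(1)$. Altogether,
$$\sup_n\Big|R_n-\frac1{1+\lambda kn}\Big|\le3\sqrt\theta$$
with probability at least $1-2\eta-3\sqrt\theta-o(1)$.

On this event $\lambda kn^*=1+O(\sqrt\theta)$. Together with (9), this proves (a). Letting $\theta$ and $\eta$ tend to zero proves (b).

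For (c), the probability of emitting a genuine item is $1-W_n$ times the genuine fraction of $S_n$. That fraction is $R_n+o_P(1)$. If $n\le T$, then $\mathbb E|W_n-u_n|\le C\varepsilon\log(T+2)\to0$, so the product is $R_n^2+o_P(1)$. If $n>T$, both the product and $(1+n/n^*)^{-2}$ are $o_P(1)$, by (a), (b) and $c<1$. □

### A.4 Proof of Proposition 1

Condition all entropies and divergences on the prompt lying in $b$. Put
$$D_n=\log V-H_b(\mu_n)=\mathrm{KL}_b(\mu_n\|U).$$
Each prompt in $b$ is absent from $S_n$ with conditional probability at least $r$. The model is then uniform on that prompt at every temperature. Thus $\mathbb E[g_n\mid\mathcal F_n]\ge rD_n$.

Lemmas 1 and 2, applied within $b$, give $\mathbb ED_{n+1}\le(1-r\gamma_n)\mathbb ED_n$. Iterate from $D_0\le\log V$, and use $H_b(q_n)=H_b(\mu_n)+g_n\ge H_b(\mu_n)$. □

### A.5 Proof of Theorem 3

Fix $\eta>0$. Let $\mathcal K$ be the compact set of laws with every conditional probability at least $\delta$ and with $H\le\log V-\eta$. For a pool $\mu\in\mathcal K$ and the resulting tuned model $q$, put
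$$J=\mathrm{KL}(\mu\|q)+\mathrm{KL}(q\|\mu).$$

**Step 1: $T\,\mathbb EJ\to d-1$ uniformly on $\mathcal K$.** The tangent to the temperature curve through $\mu$ is
$$v(x,y)=\mu(y\mid x)\big[\log\mu(y\mid x)+H(\mu(\cdot\mid x))\big].$$
It is nonzero because $\mu\ne U$. The tuning equation is
$$\sum_{x,y}\pi(x)\big(\tilde q^{\,s}(y\mid x)-\mu(y\mid x)\big)\log\tilde q(y\mid x)=0,$$
where $\tilde q^{\,s}$ is the tempered model.

At $(s,\tilde q)=(1,\mu)$, the left side has derivative $\langle v,v\rangle_\mu$ in $s$. Its derivative in $\tilde q$ along $\xi$ is $\langle\xi,v\rangle_\mu$. By the implicit function theorem and convexity of the loss, $q$ is a smooth function of $(\tilde q,\mu)$ near $\tilde q=\mu$. At $\tilde q=\mu$ it equals $\mu$, and its derivative in $\tilde q$ is the orthogonal projection onto $v^\perp$.

Near $\mu$ we have $J=(1+o(1))\langle q-\mu,q-\mu\rangle_\mu$. Efficiency therefore implies that $TJ$ converges in law to $\chi^2_{d-1}$ along every convergent sequence of pools in $\mathcal K$.

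Pinsker's inequality gives
$$\mathrm{KL}(q\|\mu)\le\chi^2(q\|\mu)\le(2/\delta)\,\mathrm{KL}(\mu\|q).$$
Tuning does at least as well as $s=0$ and $s=1$. Hence
$$J\le C\min\{\log V,\ \mathrm{KL}(\mu\|\tilde q)\}\le C\|\tilde q-\mu\|^2.$$
So $J$ is bounded and $TJ$ is uniformly integrable. The claim follows by compactness.

**Step 2: summation.** Lemma 1 gives $\sum_{x,y}\pi\,(q_n-\mu_n)\log q_n=0$. Consequently $J_n=-\sum_{x,y}\pi\,(q_n-\mu_n)\log\mu_n$, and (1) yields the exact identity
$$H(\mu_{n+1})-H(\mu_n)=\gamma_nJ_n-\mathrm{KL}(\mu_{n+1}\|\mu_n).$$

Let $\sigma'\le\sigma$ be the exit time from $\mathcal K$. Before $\sigma'$, the last term is at most $\gamma_n^2\chi^2(q_n\|\mu_n)\le C\gamma_n^2J_n$. These terms have total expectation $O(1/T)$. The stopped martingale $\sum_j\gamma_j(J_j-\mathbb E[J_j\mid\mathcal F_j])$ has second moment $O(1/T)$, because $J_j^2\le CJ_j$.

Doob's inequality and Step 1 now give, uniformly for $n\le\sigma'$,
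$$H(\mu_n)=H(p)+(d-1+o(1))\,t_n/T+o_P(1).$$
Since $H\le\log V$, the ratio $t_n/T$ is bounded on this range with probability tending to one. This proves the claim up to time $\sigma'$.

If $\sigma'<\sigma$, then $H(\mu_{\sigma'})>\log V-\eta$. Entropy is nondecreasing by Lemma 2, so both quantities in the theorem stay within $\eta+o_P(1)$ of $\log V$ afterwards. Let $\eta\to0$. □

### A.6 Proof of Theorem 4

Every $q\in O$ can be written uniquely as $\mathrm{softmax}(s\ell_\theta)$, where $s>0$, $\theta\in\mathbb R^{V-2}$ and $\ell_\theta=(1,0,\theta)$. These are smooth coordinates on $O$, and we write $\theta=\Theta(q)$. The part of any temperature curve that lies in $O$ has constant $\Theta$.

**Lower bound.** Take a scheme with worst-case risk $R$, and put $\rho=\max\{2\sqrt R,\ T^{-1/2}\}$. If $\rho$ exceeds a small constant, then $R\ge\kappa$ for large $T$, and we are done.

Otherwise let $p$ be the center of $\mathcal P$. Shifting $\Theta(p)$ by a large constant times $\rho$ gives $p'\in\mathcal P$ with two properties: $\|p'-p\|\le C\rho$, and no temperature curve meets both closed balls $B(p,2\rho)$ and $B(p',\rho)$.

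Under either source and for $j\le n$, the model $q_j$ lies within $\rho$ of the source with probability at least $3/4$. The same holds for $\mu_j$, by (1) and convexity of the squared norm.

Let $E_j$ be the event that the temperature curve of generation $j$ meets $B(p',\rho)$. It depends only on $S_j$ and the seed. Under $p'$, with probability at least $1/2$, the event $E_j$ holds and $\mu_j\in B(p',\rho)$. So there is a training law $\mu'\in B(p',\rho)$ with $\Pr_{\mu'}(E_j)\ge1/2$.

For every $\mu\in B(p,\rho)$, the Cauchy–Schwarz inequality gives
$$\Pr_\mu(E_j)\ge\tfrac14\big(1+\chi^2(\mu'\|\mu)\big)^{-T}\ge\tfrac14e^{-CT\rho^2}.$$
On $E_j$ we have $\|q_j-\mu\|\ge\rho$, whatever the temperature. Under the source $p$, Pinsker's inequality therefore gives $\mathbb Eg_j\ge\kappa\rho^2e^{-CT\rho^2}$.

Apply Lemmas 1 and 2, and bound $H$ above by its tangent plane at $p$:
$$\kappa\,t_n\rho^2e^{-CT\rho^2}\le\mathbb EH(\mu_n)-H(p)\le C\rho.$$
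Since $\rho\ge T^{-1/2}$ and $t_n\ge T$, this yields $e^{CT\rho^2}\ge\kappa\sqrt{t_n}$. For large $T$ it follows that $T\rho^2\ge\kappa\log t_n>1$. Hence $\rho=2\sqrt R$, and $R\ge\kappa(\log t_n)/T$.

**Upper bound.** Let $h^2=C_0(\log t_n)/T$, with $C_0$ large. We may assume $h$ is below a small constant, since the risk never exceeds $2$. Each generation rounds $\Theta(\hat f_j)$ to the nearest point $\theta\in h\mathbb Z^{V-2}$ and outputs $\ell_\theta$. It outputs zero logits if $\hat f_j\notin O$.

The tuned model for $\ell_\theta$ depends on the pool $\mu$ only through $\mu\cdot\ell_\theta$. For $(\theta,\mu\cdot\ell_\theta)$ near $(\Theta(p),\,p\cdot\ell_{\Theta(p)})$, it is a smooth function of this pair and satisfies $q\cdot\ell_\theta=\mu\cdot\ell_\theta$. At that point itself it equals $p$. All bounds are uniform over $\mathcal P$.

By Hoeffding's inequality, except with probability $Ce^{-\kappa Th^2}$, generation $0$ selects a $\theta$ with
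$$\|\theta-\Theta(p)\|_\infty\le(1+\gamma_0)h/2.$$
Condition on such a $\theta$. Then $\|q_0-p\|\le Ch$.

Let $\bar\mu_j=q_0+(p-q_0)/w_j$, the pool that results if every model equals $q_0$. For $j\ge1$ we have $1/w_j\le1-\gamma_0$. Taylor expansion at $q_0$ gives
$$\|\Theta(\bar\mu_j)-\theta\|_\infty\le(1-\gamma_0^2)h/2+Ch^2.$$
So there is $\kappa_1>0$ such that every law within $2\kappa_1h$ of $\bar\mu_j$ is rounded to $\theta$.

Call generation $i$ an *error* if it does not output $\ell_\theta$, and put
$$A_j=\sum_{i<j}\gamma_i\mathbf 1\{i\text{ is an error}\}.$$
Suppose $A_j\le ah$ for a small constant $a$. Inductively, a generation without error leaves $\mu\cdot\ell_\theta$ unchanged, while an error at generation $i$ changes it by at most $C\gamma_i$. Thus every error-free model up to generation $j$ lies within $CA_j$ of $q_0$. The erroneous models have total weight at most $A_j$ in $\mu_j$, because $k/w_j\le\gamma_i$ for $i<j$. For small enough $a$ it follows that
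$$\|\mu_j-\bar\mu_j\|\le CA_j\le\kappa_1h.$$

While $A_j\le ah$, Hoeffding's inequality therefore bounds the conditional probability of an error by $Ce^{-\kappa Th^2}$. Markov's inequality for the stopped sum gives
$$\Pr(A_n>ah)\le C(t_n/h)e^{-\kappa Th^2}.$$

For each $j\le n$ we conclude that $\|q_j-p\|\le Ch$ outside an event of probability at most
$$C(1+t_n/h)e^{-\kappa Th^2}\le C\,t_n^{3/2-\kappa C_0}.$$
For large $C_0$ this is at most $1/t_n\le h^2$. The risk is therefore $O(h^2)$. □
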